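# SPIRE: Learning the Optimal Nonlinear Filter in Dynamical Systems with Long-Term Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that predicts an unknown linear dynamical system, driven by hidden noise and observed through a non-Gaussian sensor, with polylogarithmic regret against the Bayes-optimal *nonlinear* filter. The system has real eigenvalues in $[-1,1]$, boundedly many outputs and a bounded condition number. The sensor is known and admits an unbiased readout. Neither the regret nor the running time depends on the state dimension, the mixing time or the forecast memory. The key fact is that $T$ future outputs carry only $O(\log T)$ nats of information about the state. For a known system, this yields a polynomial-time filter for every sensor, with a guarantee under arbitrary misspecification. Under the learning with errors (LWE) assumption, no efficient analogue exists for orthogonal dynamics. Under subexponential LWE, a set of eigenvalues admits quasi-polynomial filtering exactly when its Kolmogorov width is polylogarithmic.

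## 1 Introduction

Latent linear dynamics are often seen only through a nonlinear or non-Gaussian sensor. Asset returns reveal volatility multiplicatively, satellite receivers measure phase modulo a wavelength, and tracking data contain outliers. A linear dynamical system (LDS) with such a sensor takes the form

$$
h_{t+1}=Ah_t+\eta_t,\qquad z_t=Ch_t+\zeta_t,\qquad y_t\sim g_t(\cdot\mid z_t),\tag{1}
$$

where $h_t\in\mathbb R^d$, $z_t\in\mathbb R^m$, the noises are Gaussian, and only $y_t$ is observed.

When $y_t=z_t$, the best predictor is the Kalman filter. Rashidinejad, Jiao and Russell (2020) showed that it can be learned with polylogarithmic regret however long its memory. They require an excitation condition and a closed-loop matrix that is diagonalizable with real eigenvalues. Their algorithm, SLIP, rests on a phase transition in Kolmogorov width. The vectors $\mu(\lambda)=(1,\lambda,\dots,\lambda^{T-1})$ lie near a subspace of dimension $O(\log^2T)$ for real $\lambda$, but need dimension $\Omega(T)$ for complex $\lambda$. The authors suggested width as an indicator of whether efficient prediction is possible.

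For other sensors, linear predictors are generally suboptimal. The optimal predictor maintains a posterior on $\mathbb R^d$ that usually has no finite-dimensional recursion. Even for a known system, the width bound only reduces the state to $O(\log^2T)$ coordinates, and a grid on these has $T^{O(\log^2T)}$ points. We ask whether the optimal predictor can nevertheless be computed, and learned, in polynomial time. Our contributions are as follows.

**1. Polylogarithmic regret against the optimal filter.** Theorem 1 shows that our spectral particle filter with restarts (SPIRE) achieves this regret in polynomial time, uniformly in $d$ and in the spectral radius $\rho(A)\le1$.

**2. Logarithmic information.** Theorem 2 shows that the information the future outputs carry about the state is $O(m\log T)$, regardless of how many timescales the system has. The width bound alone gives $O(m\log^3T)$. This quantity is the exponent in the running time.

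**3. Robust filtering for every sensor.** Theorem 3 gives a polynomial-time filter for a known system. On *any* data source, its excess loss is at most nine times that of the exact filter, plus $O(\log T)$.

**4. Width governs computation.** Theorem 4 shows, under LWE assumptions, that the phase transition in width is also a computational one. It classifies every set of eigenvalues.

## 2 Related work

Spectral filtering originates with Hazan, Singh and Zhang (2017). Regret bounds against the Kalman filter were proved by Tsiamis and Pappas (2020), Ghai et al. (2020) and Rashidinejad et al. (2020). Recent work broadens the admissible spectra and disturbances (Marsden and Hazan, 2026; Pai and Zheng, 2026). Extensions to nonlinear systems compete with linear observers (Dogariu et al., 2025; Galanti et al., 2026). We know of no published polynomial-time algorithm with polylogarithmic regret against the optimal filter of (1).

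The bootstrap particle filter is due to Gordon, Salmond and Smith (1993). Its classical long-horizon guarantees assume forgetting (Del Moral, 2004), and Rebeschini and van Handel (2015) address high dimension through spatial decay of correlations. For LDS, the particle complexity in Du et al. (2020) involves an inverse likelihood that can be exponential in $T$. Our Lemma C.1 uses Del Moral's martingale decomposition and is close to the $\chi^2$ bounds of Golowich et al. (2026). Our contribution is to bound the relevant divergence by a polynomial and to handle misspecification.

The idea that logarithmic information across every cut permits a polynomial-size description comes from quantum spin chains (Verstraete and Cirac, 2006). Bravyi and Gosset (2017) used rational approximation to solve quantum impurity problems in quasi-polynomial time. Rohrbach et al. (2020) bound tensor ranks of Gaussian densities, with exponential dependence on the off-diagonal rank. Our lower bounds start from Regev (2009) and are in the spirit of Bruna et al. (2021). Other borrowed tools are credited where they appear.

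## 3 Preliminaries and problem formulation

### 3.1 Notation

The symbols $\lesssim$ and $\asymp$ hide absolute constants. We write $D(p\|q)$ for Kullback–Leibler divergence and $D(\Sigma\|\Sigma')$ for that between centered Gaussians. The columns of $C$ are $c_i$. For a time interval $I$, the vector $z_I$ stacks $(z_t)_{t\in I}$.

### 3.2 Problem statement

In (1), the variables $h_1\sim N(0,P)$, $\eta_t\sim N(0,Q)$ and $\zeta_t\sim N(0,R)$ are independent. The sensors $g_t$ are arbitrary Markov kernels, applied independently.

**Definition 1 (Real-spectrum systems).** For $\kappa,S\ge1$, a system belongs to $\mathcal S(\kappa,S)$ if, in some coordinates, $A=\operatorname{diag}(\lambda_i)$ with $\lambda_i\in[-1,1]$, and there are $a_i,b_i\ge0$ such that

$$
\operatorname{diag}(a_i)\preceq Q\preceq\kappa\operatorname{diag}(a_i),\qquad P\preceq\kappa\operatorname{diag}(b_i),\qquad(1-\lambda_i^2)b_i\le a_i,
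$$

$$
\sum_i(a_i+b_i)\|c_i\|^2\le S,\qquad I\preceq R\preceq SI.
$$

This covers symmetric $A$ with $\|A\|\le1$ and $Q$ of condition number at most $\kappa$, started at rest or in stationarity. Stationary reversible dynamics have $\kappa=1$. We place the spectral assumption on $A$, since a nonlinear filter has no closed-loop matrix.

The sensors are known through an oracle that evaluates the density of $y_t$ when $z_t$ has a given nondegenerate Gaussian law. This is an $m$-dimensional integral. Running times count real arithmetic operations, random samples and oracle calls. Learning, but not filtering, also uses the following condition.

**Assumption U (Unbiased readout).** There are known maps $\psi_t$, known matrices $\Xi_t$ and $V\ge1$ such that $\xi_t=\psi_t(y_t)-z_t$ satisfies

$$
\mathbb E[\xi_t\mid z_t]=0,\qquad\mathbb E[\xi_t\xi_t^\top\mid z_t]=\Xi_t,\qquad\mathbb E[\|\xi_t\|^4\mid z_t]\le V^2.
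$$

Examples include additive noise of any law with four moments, stochastic volatility $y_t\sim N(0,e^{z_t})$, and any sensor accompanied by a noisy linear reading. No log-concavity is required.

At time $t$ the learner outputs a density $\hat q_t$ for $y_t$. Let $\hat q=\prod_t\hat q_t$, and let $q$ be the density of $y_{1:T}$ under (1). Define

$$
\operatorname{Regret}(T)=\sum_{t=1}^T\log\frac{q(y_t\mid y_{<t})}{\hat q_t(y_t)}.
$$

Throughout, with $C_0$ a large absolute constant,

$$
L=\log(2m\kappa SVT),\qquad W=C_0\,m\log^2(2\kappa)\,L.
$$

We set $V=1$ when Assumption U is not in use.

## 4 SPIRE: Spectral particle filter with restarts

SPIRE works in blocks. Before each block it fits a real-spectrum system to the past, and it then filters with the fitted system.

> **Algorithm 1 (SPIRE).**
>
> **Inputs:** $T,m,\kappa,S,V$ and the sensors.
>
> Set $B\asymp m^2V^2L^6$ and $s=1$. While $s\le T$:
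>
> 1. Set $n=\min\{\max(1,\lfloor(s-1)/B\rfloor),\,T-s+1\}$.
> 2. Compute a covariance estimate $\Sigma'$ from $B$ past windows of length $n$, with the spectral filters projected out (Appendix D.1). No data are needed if $n=1$.
> 3. Project $\Sigma'$ onto the covariances of real-spectrum systems (Appendix D.2).
> 4. Predict $y_s,\dots,y_{s+n-1}$ using the restarted particle filter of the resulting system (Appendix C.2).
> 5. Set $s\leftarrow s+n$.

**Theorem 1 (Regret of SPIRE).** *Consider any system in $\mathcal S(\kappa,S)$, of any state dimension, with sensors satisfying Assumption U. Algorithm 1 runs in time*

$$
e^{O(W)}=(2m\kappa SVT)^{O(m\log^2(2\kappa))}
$$

*and satisfies*

$$
\mathbb E\operatorname{Regret}(T)\lesssim m^4V^2\log^2(2\kappa)\,L^{11}.
$$

For fixed $m$ and $\kappa$, the running time is polynomial. If $\kappa$ grows polynomially in $T$, the regret remains polylogarithmic and the time is quasi-polynomial.

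**Remark 1.** By Pinsker's inequality, any functions $|f_t|\le1$ chosen from the past satisfy

$$
\sum_t\mathbb E\Big(\int f_t\,\hat q_t-\mathbb E[f_t(y_t)\mid y_{<t}]\Big)^2\le2\,\mathbb E\operatorname{Regret}(T).
$$

Taking indicators shows that prediction sets have polylogarithmic total squared error in *conditional* coverage. This is a form of the uncertainty estimation that Rashidinejad et al. asked for.

## 5 Computational cost: Information and Kolmogorov width

### 5.1 Information in the state

Let $\mathcal O_n$ stack $C,CA,\dots,CA^{n-1}$, and let $\Sigma_n^0=\operatorname{Cov}(z_{1:n}\mid h_1)$. Define

$$
\mathcal I_n(\Pi)=\log\frac{\det(\Sigma_n^0+\mathcal O_n\Pi\mathcal O_n^\top)}{\det\Sigma_n^0}.
$$

This is twice the mutual information between $h_1\sim N(0,\Pi)$ and $z_{1:n}$. It is nondecreasing in $n$ and $\Pi$.

**Theorem 2 (Logarithmic information).** *Consider a system in $\mathcal S(\kappa,S)$ and put $\delta_i=1-|\lambda_i|$. Suppose $K,S'\ge1$ and $\Pi=\operatorname{diag}(\pi_i)\succeq0$ satisfy*

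$$
\pi_i\,\delta_i\min(1,n\delta_i)\le Ka_i,\qquad\sum_i\pi_i\|c_i\|^2\le S'.
$$

*Then $\mathcal I_n(\Pi)\lesssim m\log^2(2K)\log(2nS')$.*

*Proof sketch.* The main term is bounded by

$$
\log\frac{\det(I-G)}{\det(I-A)},
$$

where $G$ has the eigenvalues of the Kalman closed-loop matrix for $z$. This compares the rates of forgetting with the rates of mixing. The two spectra interlace, so all but $m$ factors cancel. Appendix B gives the complete proof.

### 5.2 From small information to an efficient filter

**Theorem 3 (Filtering with any sensor).** *Let a system in $\mathcal S(\kappa,S)$ be given in the form of Definition 1, with arbitrary sensors.*

1. *The bootstrap filter with $N\ge T^2e^W/\epsilon^2$ particles satisfies $\mathbb E\|\hat q-q\|_1\le\epsilon$. For each $t\le T$ and $|f|\le1$, it estimates $\mathbb E[f(h_t)\mid y_{1:t}]$ with expected absolute error at most $2\epsilon$.*
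2. *The restarted filter runs in time $e^{O(W)}\operatorname{poly}(d)$. For every distribution $p$ of $y_{1:T}$,*

$$
\mathbb E\,D(p\|\hat q)\le9D(p\|q)+16W.
$$

In part 2 the expectation is over the particles. This part is essential for learning. The fitted model has divergence much larger than $\log T$ from the truth, so real data may fall in the rare event on which an ordinary particle filter fails.

### 5.3 Beyond real eigenvalues

Let $\Omega$ be a nonempty subset of the closed unit disk, closed under conjugation. For $T\ge2$, let $k_T(\Omega)$ be the least dimension of a subspace of $\mathbb C^T$ within distance $1/T$ of every $\mu(\lambda)$, $\lambda\in\Omega$.

Let $\mathcal N_T(\Omega)$ consist of the scalar-output systems in which $A$ is normal with eigenvalues in $\Omega$, $Q=I$, $R=1$, $\|C\|\le1$, and $\|P\|\le\min\{T,(1-|\lambda|^2)^{-1}\}$ for each eigenvalue $\lambda$. An algorithm *filters* this class if, given the system and any sensors, it achieves $\mathbb E\|\hat q-q\|_1\le1/20$. The LWE assumptions are stated in Appendix E.

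**Theorem 4 (Width and hardness).**

1. *Put $k=k_T(\Omega)$. The class $\mathcal N_T(\Omega)$ can be filtered in time $T^{O(k)}\operatorname{poly}(d)$. Under subexponential LWE, there is $c>0$ such that time $\exp(k^c)$ is necessary whenever $T$ is large and $k\ge(\log T)^{1/c}$, even for $d\le T$. Hence quasi-polynomial filtering is possible if and only if $k_T(\Omega)\le\operatorname{polylog}(T)$.*
2. *Assume LWE, fix an integer $j\ge2$, and let $T=d^j$. Consider systems with $m=2$, orthogonal $A$, $Q=I$, $R=I$, $P=0$ and $\|C\|_F^2\le d$, with sensors satisfying Assumption U for $V=d^2$. No polynomial-time algorithm has expected regret at most $T/d$ on all of them, even when given the system.*

If "orthogonal" in part 2 is replaced by "symmetric with norm at most one", Theorem 1 gives regret $\operatorname{poly}(d)\log^{11}T$ without knowledge of the system.

## 6 Proof roadmap of Theorem 1

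Put $H=2m\kappa ST^3$. Let $\Sigma_*$ be the covariance of $z_I$ on the block $I$ to be predicted, and let $n=|I|$. Then $\Sigma_*\succeq I$ and $\operatorname{tr}\Sigma_*\le H$.

### 6.1 Estimation error

Past windows can be strongly dependent. However, the initial state affects a window almost entirely within the span of SLIP's filters. Removing that span leaves nearly independent windows.

**Lemma 1 (Spectral estimate).** *Step 2 runs in time $e^{O(L)}$ and returns $I/4\preceq\Sigma'\preceq2HI$. With probability at least $1-H^{-4}$, it satisfies $D(\Sigma_*\|\Sigma')\lesssim mL^3$.*

### 6.2 Projection error

The estimate $\Sigma'$ need not come from a system to which Theorem 3 applies. Convexity repairs this at almost no cost.

**Lemma 2 (Proper estimate).** *Step 3 runs in time $e^{O(L)}$ and returns a system in $\mathcal S(\kappa,TS)$. Its $n$-step output covariance satisfies $I\preceq\hat\Sigma\preceq HI$ and $D(\Sigma_*\|\hat\Sigma)\le D(\Sigma_*\|\Sigma')+2$.*

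### 6.3 Filtering error

Theorem 3 converts these bounds into regret. Theorem 2 also controls the dependence between the block and its training data. Each block costs $O(mL^3W)$, and there are $O(BL)$ blocks. The details are in Appendix D.3.

## 7 Discussion and future work

Real eigenvalues make the optimal nonlinear filter learnable in polynomial time, and under subexponential LWE, Kolmogorov width determines where quasi-polynomial filtering ends. Our guarantees hold in expectation, concern systems without inputs, and use the Gaussian noise floor $R\succeq I$. The exponents are large, and we make no claim of practical efficiency. We do not know whether Theorem 1 holds in polynomial time for unknown sensors or without Assumption U.

## Guide to the appendix

Appendix A collects elementary facts. Appendices B and C prove Theorems 2 and 3. Appendix D proves Lemmas 1 and 2 and Theorem 1. Appendix E proves Theorem 4.

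## A Auxiliary lemmas

For $M\succeq0$, put $\operatorname{ld}(M)=\log\det(I+M)$. This function is monotone and subadditive, and $\operatorname{ld}(XX^\top)=\operatorname{ld}(X^\top X)$. It is bounded by both $\operatorname{tr}M$ and $\operatorname{rank}(M)\log(1+\|M\|)$.

We use the Donsker–Varadhan inequality

$$
\mathbb E_pf\le D(p\|q)+\log\mathbb E_qe^f.\tag{2}
$$

The gradient of $D(\Sigma\|\Sigma')$ in $\Sigma$ is $(\Sigma'^{-1}-\Sigma^{-1})/2$. Thus, for matrices that are $\succeq I/4$ and have size at most $mT$,

$$
|D(\Sigma_1\|\Sigma')-D(\Sigma_2\|\Sigma')|\le2mT\|\Sigma_1-\Sigma_2\|.\tag{3}
$$

**Lemma A.1 (Gaussian likelihood ratios).** *Let $p,p'$ be centered Gaussian densities with covariances $\Sigma\preceq c\Sigma'$, where $c\ge1$. For $\alpha=1/(2c)$,*

$$
\log\mathbb E_p(p/p')^\alpha\le2\alpha D(p\|p').
$$

*Proof.* Let $1+u_i$ be the eigenvalues of $\Sigma'^{-1}\Sigma$, and put $\varphi(x)=x-1-\log x$. Then $2D(p\|p')=\sum_i\varphi(1+u_i)$. Gaussian integration gives

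$$
\log\mathbb E_p(p/p')^\alpha=\frac12\sum_i\big[\alpha\varphi(1+u_i)+\varphi(1-\alpha u_i)\big].
$$

On $(-1,c-1]$, the function $\alpha\varphi(1+u)-\varphi(1-\alpha u)$ vanishes at zero. Its derivative has the sign of $u$, because $\alpha(1+2u)<1$. It is therefore nonnegative. ∎

## B Information analysis: Proof of Theorem 2

Write $\mathcal I_n(\Pi)=\operatorname{ld}(\Pi^{1/2}J\Pi^{1/2})$, where $J=\mathcal O_n^\top(\Sigma_n^0)^{-1}\mathcal O_n$. Replacing $Q$ by $\operatorname{diag}(a_i)$ and $R$ by $I$ only increases $J$. By continuity we may assume $a_i>0$, and after rescaling, $a_i=1$. The identity $v^\top(I+FF^\top)^{-1}v=\min_u\{\|u\|^2+\|v+Fu\|^2\}$ gives

$$
h^\top Jh=\min_{x:\,x_0=h}\Big\{\sum_{t=1}^{n-1}\|x_t-Ax_{t-1}\|^2+\sum_{t=0}^{n-1}\|Cx_t\|^2\Big\}.\tag{4}
$$

Split the coordinates into four groups, by the sign of $\lambda_i$ and by whether $\delta_i\le1/(2n)$. By subadditivity, it suffices to treat $\Pi$ supported on one group. Restricting $x$ to that group only increases (4). The substitution $x_t\mapsto(-1)^tx_t$ changes the sign of $A$. We may therefore assume that there is a single group and that all $\lambda_i\ge0$. Put $r_0=\lceil\log_4K\rceil+1$.

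### B.1 Slow modes

Suppose all $\delta_i\le1/(2n)$, so that $n\delta_i^2\pi_i\le K$. For $r\ge1$, let

$$
v_t^{(i)}=\sum_{j<r}\binom tj(-\delta_i)^j.
$$

Then $v_0^{(i)}=1$, and for $1\le t<n$, Pascal's rule gives

$$
|v_t^{(i)}-\lambda_iv_{t-1}^{(i)}|=\binom{t-1}{r-1}\delta_i^r\le2^{1-r}\delta_i.
$$

Use $x_t(i)=v_t^{(i)}h(i)$ in (4). Under $mr$ linear conditions on $h$, every $Cx_t$ vanishes. For such $h=\Pi^{1/2}w$, we get $h^\top Jh\le K4^{1-r}\|w\|^2$.

By the min–max principle, the $(mr+1)$-st largest eigenvalue of $\Pi^{1/2}J\Pi^{1/2}$ is at most $K4^{1-r}$. The trace of this matrix is at most $nS'$. Hence

$$
\mathcal I_n(\Pi)\le mr_0\log(1+nS')+2m.
$$

### B.2 Fast modes

Suppose all $\delta_i>1/(2n)$, so that $\Pi\preceq2K(I-A)^{-1}$. Separate the $t=0$ term of (4) by writing $J=C^\top C+J'$. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $(I-A)^{-1/2}J'(I-A)^{-1/2}$. Then

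$$
\mathcal I_n(\Pi)\le m\log(1+S')+\sum_j\log(1+2K\nu_j).\tag{5}
$$

The last sum is continuous in $A$, so we may assume that no $\lambda_i$ equals any of the numbers $\alpha_j=1-2^{-j}$, $j\ge0$. In particular, $A\succ0$.

**Step 1: Interlacing.** Let $G$ be the symmetric matrix with $0\prec G\prec I$ and

$$
G+G^{-1}=A+A^{-1}+A^{-1/2}C^\top CA^{-1/2}.\tag{6}
$$

Take $w_t=G^tA^{1/2}h$ and $x_t=A^{-1/2}w_t$. Since $w_t^\top G^{-1}w_t=w_t^\top w_{t-1}=w_{t-1}^\top Gw_{t-1}$, expansion gives

$$
\|x_t-Ax_{t-1}\|^2+\|Cx_t\|^2=w_{t-1}^\top(A-G)w_{t-1}-w_t^\top(A-G)w_t.
$$

Summing over all $t\ge1$ shows that $0\preceq J'\preceq A^{1/2}(A-G)A^{1/2}$. As $A(I-A)^{-1}\preceq(I-A)^{-1}$,

$$
\prod_j(1+\nu_j)\le\det\big(I+(I-A)^{-1}(A-G)\big)=\frac{\det(I-G)}{\det(I-A)}.
$$

List the eigenvalues $\gamma_j$ of $G$ and $\lambda_j$ of $A$ in decreasing order. The perturbation in (6) has rank at most $m$, and $x+1/x$ decreases on $(0,1)$. Interlacing gives $\gamma_j\ge\lambda_{j+m}$. All but $m$ factors of the denominator therefore cancel, and

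$$
\sum_j\log(1+\nu_j)\le m\log(2n).\tag{7}
$$

**Step 2: Decay.** We use rational approximation, as in Beckermann and Townsend (2017). Let $\ell=\lceil\log_2(2n)\rceil$, and for $r\ge1$ set

$$
\mathcal B(s)=\prod_{j=0}^{\ell-1}\Big(\frac{s-\alpha_j}{1-\alpha_js}\Big)^r.
$$

Each eigenvalue $\lambda$ lies in some $[\alpha_j,\alpha_{j+1}]$ with $j<\ell$. There the $j$-th fraction is at most $1/2$, and all the others have modulus at most one. So $\beta=\mathcal B(\lambda)$ satisfies $0<|\beta|\le2^{-r}$. Define

$$
u(s)=\frac{(1-\lambda^2)\beta}{1-\beta^2}\cdot\frac{s(\mathcal B(s)-\beta)}{s-\lambda},\qquad v(s)=\frac{1-u(s)}{1-\lambda s}.
$$

Since $\mathcal B(1/\lambda)=1/\beta$, we have $u(1/\lambda)=1$. Thus $v$ is a polynomial of degree less than $r\ell$ divided by $\prod_j(1-\alpha_js)^r$. It lies in an $r\ell$-dimensional space that does not depend on $\lambda$.

The Taylor coefficients satisfy $v_0=1$ and $v_t-\lambda v_{t-1}=-u_t$. On the unit circle $|\mathcal B|=1$, so by the Poisson formula the mean of $|\mathcal B(s)-\beta|^2/|s-\lambda|^2$ is $(1-\beta^2)/(1-\lambda^2)$. Parseval's identity gives

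$$
\sum_tu_t^2=\frac{(1-\lambda^2)\beta^2}{1-\beta^2}\le3\cdot4^{-r}(1-\lambda).
$$

Using these sequences in (4), exactly as in B.1, yields $\nu_{mr\ell+1}\le3\cdot4^{-r}$.

**Step 3: Summation.** For $j\le mr_0\ell$, use $\log(1+2K\nu_j)\le\log(2K)+\log(1+\nu_j)$ together with (7). The remaining terms total at most $\sum_{r\ge r_0}6m\ell K4^{-r}\le2m\ell$. Substituting in (5) proves the theorem. ∎

## C Filtering analysis: Proof of Theorem 3

### C.1 The bootstrap filter

Let $\bar g_t(y\mid h)$ be the density of $y_t$ given $h_t=h$. Start with $\hat\pi_1=N(0,P)$. At time $t$, draw $h_t^1,\dots,h_t^N$ independently from $\hat\pi_t$ and predict with $\hat q_t=N^{-1}\sum_i\bar g_t(\cdot\mid h_t^i)$. After observing $y_t$, form normalized weights $w_i\propto\bar g_t(y_t\mid h_t^i)$ and set $\hat\pi_{t+1}=\sum_iw_iN(Ah_t^i,Q)$. The estimate of $f(h_t)$ is $\hat f_t=\sum_iw_if(h_t^i)$.

**Lemma C.1 (Particle error).** *For any system (1), suppose $\mathcal I_{T-t+1}(\operatorname{Cov}h_t)\le w$ for all $t$. Put $\epsilon=Te^{w/2}/\sqrt N$. Then $\mathbb E\|\hat q-q\|_1\le\epsilon$. For $|f|\le1$, the expected absolute error of $\hat f_T$ is at most $2\epsilon$.*

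*Proof.* Fix $y_{1:T}$, and let

$$
\beta_t(h)=\mathbb E\Big[f(h_T)\prod_{s\ge t}\bar g_s(y_s\mid h_s)\,\Big|\,h_t=h\Big].
$$

Thus $|\beta_t(h)|\le q(y_{t:T}\mid h_t=h)$. Put $Z_t=\hat q(y_{<t})\hat\pi_t(\beta_t)$ for $t\le T$, and $Z_{T+1}=\hat q(y)\hat f_T$. Then $Z_1=q(y)\mathbb E[f(h_T)\mid y]$ and

$$
Z_{t+1}=\hat q(y_{<t})\,N^{-1}\sum_i\beta_t(h_t^i).
$$

Bounding the conditional variance of this sample mean gives

$$
\mathbb E|Z_{t+1}-Z_t|\le N^{-1/2}\,\mathbb E\big[\hat q(y_{<t})\,\hat\pi_t(\beta_t^2)^{1/2}\big].
$$

By induction, $\mathbb E[\hat q(y_{<t})\hat\pi_t]$ equals $q(y_{<t})$ times the true conditional law of $h_t$. Integrate over $y_{<t}$ using Jensen's inequality, and then over $y_{t:T}$ using Cauchy–Schwarz. This gives

$$
\int\mathbb E|Z_{t+1}-Z_t|\le\sqrt{\chi_t/N},\qquad\chi_t=\mathbb E_{h_t}\int\frac{q(y_{t:T}\mid h_t)^2}{q(y_{t:T})}.
$$

By data processing, replacing $y$ by $z$ only increases $\chi_t$. For a scalar Gaussian channel with signal-to-noise ratio $\nu$, this quantity equals $1+\nu$. Diagonalization therefore gives $\chi_t\le e^w$.

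Summing over $t$ shows $\int\mathbb E|Z_{T+1}-Z_1|\le\epsilon$. The choice $f=1$ proves the first claim. The second follows from

$$
q\,\big|\hat f_T-\mathbb E[f(h_T)\mid y]\big|\le|q-\hat q|+|Z_{T+1}-Z_1|.\qquad\blacksquare
$$

Now let $\bar b_i=\min\{b_i+Ta_i,\ a_i/(1-\lambda_i^2)\}$, omitting the second entry if $|\lambda_i|=1$. Then $\operatorname{Cov}h_t\preceq\kappa\operatorname{diag}(\bar b_i)$ for $t\le T$. Define

$$
\Pi_n=\operatorname{diag}\Big(\frac{3\kappa\bar b_i}{1-|\lambda_i|^n+1/T}\Big)\succeq\kappa\operatorname{diag}(\bar b_i).
$$

We have $\delta_i\bar b_i\le a_i$ and $1-|\lambda_i|^n\ge\frac12\min(1,n\delta_i)$. Theorem 2, with $K=12\kappa$ and $S'=6\kappa ST^2$, gives

$$
\mathcal I_n(2\Pi_n)\le W\qquad(n\le T).\tag{8}
$$

Lemma C.1, applied at each horizon $t\le T$, now proves part 1. We also take $C_0$ large enough that $W\ge\max\{1,\log(2T)\}$.

### C.2 Restarts

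For an interval $I\subseteq[1,T]$, let $q_I$ be the density of $y_I$ when the state at its left endpoint is drawn from $N(0,\Pi_{|I|})$. Let $\hat q_I$ be the bootstrap approximation with $N=\lceil e^{55W}\rceil$ particles, run independently for each $I$. For singletons, set $\hat q_I=q_I$ using the oracle.

Following Willems (1996), draw a partition $\sigma$ of $[1,T]$ by cutting each gap independently with probability $1/T$. Its probability satisfies $w(\sigma)\ge e^{-1}T^{1-|\sigma|}$. The *restarted filter* predicts with the conditionals of

$$
\hat q=\sum_\sigma w(\sigma)\prod_{I\in\sigma}\hat q_I(y_I).
$$

Dynamic programming over the interval containing the current time computes these conditionals. There are at most $T^2$ filters, so the running time is as claimed.

**Lemma C.2 (Cost of cuts).** *For every partition $\sigma$, the density $q_\sigma=\prod_{I\in\sigma}q_I$ satisfies $\mathbb E_q(q/q_\sigma)^{1/4}\le e^{W|\sigma|/4}$.*

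*Proof.* Let $\Sigma$ and $\Sigma_\sigma$ be the two covariances of $z_{1:T}$. By Lemma A.1 and data processing, it suffices to show that $\Sigma\preceq2\Sigma_\sigma$ and $2D(\Sigma\|\Sigma_\sigma)\le W|\sigma|$.

Let $s_I$ be the left endpoint of $I$. The covariance of $(h_{s_I})_{I\in\sigma}$ is at most $\kappa$ times its value for $Q=\operatorname{diag}(a_i)$ and $P=\operatorname{diag}(b_i)$. In that system the coordinates are independent, and

$$
|\operatorname{Cov}(h_{s_I}(i),h_{s_{I'}}(i))|\le\bar b_i|\lambda_i|^{|s_I-s_{I'}|}.
$$

Put $\omega_I=1-|\lambda_i|^{|I|}+1/T$. Then

$$
\sum_{I'}|\lambda_i|^{|s_I-s_{I'}|}\,\omega_{I'}\le3.
$$

Indeed, the terms $1/T$ contribute at most one, and the other terms are bounded by two telescoping sums, over $s_{I'}\ge s_I$ and over $s_{I'}<s_I$. Applying $2|x_Ix_{I'}|\le x_I^2\omega_{I'}/\omega_I+x_{I'}^2\omega_I/\omega_{I'}$ to the quadratic form gives

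$$
\operatorname{Cov}\big((h_{s_I})_I\big)\preceq\operatorname{diag}(\Pi_{|I|}).
$$

Write $z_I=\mathcal O_{|I|}h_{s_I}+z_I^0$. The vectors $z_I^0$ are mutually independent, with covariances $\Sigma_{|I|}^0$. Since $\operatorname{Cov}(X+Y)\preceq2\operatorname{Cov}X+2\operatorname{Cov}Y$, we obtain $\Sigma\preceq2\Sigma_\sigma$.

Each diagonal block of $\Sigma$ is dominated by that of $\Sigma_\sigma$, so $\operatorname{tr}(\Sigma_\sigma^{-1}\Sigma)\le mT$. Successive conditioning gives $\det\Sigma\ge\prod_I\det\Sigma_{|I|}^0$. The divergence bound now follows from (8). ∎

### C.3 Proof of part 2

Say that $I$ *fails* if $\hat q_I(y_I)<q_I(y_I)/2$. In the model $q_I$, all state covariances are at most $2\Pi_{|I|}$. By Lemma C.1 and (8), the failure probability under $q_I$ is at most

$$
2Te^{W/2}/\sqrt N\le\theta:=e^{-26W}.
$$

Starting at time 1, repeatedly cut off the shortest failing interval that begins at the current time. When there is none, keep the remainder as the last piece. This produces a partition $\sigma$ with some number $j$ of failing pieces and at most one other piece. At most $T^j$ outcomes have $j$ failures.

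Fix one outcome, and call its event $E$. Under $q_\sigma$ the failures of distinct pieces are independent, so $E$ has probability at most $\theta^j$. Hölder's inequality and Lemma C.2 give

$$
\mathbb P_q(E)\le e^{W(j+1)/5}\theta^{j/5}.
$$

Split the last point off each failing piece to obtain $\sigma'$, with $|\sigma'|\le2j+1$. On $E$ no piece of $\sigma'$ fails, by minimality and because singletons never fail. Hence $\hat q\ge\frac16(2T)^{-2j}q_{\sigma'}$ on $E$. By Cauchy–Schwarz and Lemma C.2,

$$
\mathbb E_q\big[\mathbf 1_E(q/\hat q)^{1/8}\big]\le6^{1/8}(2T)^{j/4}\,e^{W(2j+1)/8}\,e^{W(j+1)/10}\,\theta^{j/10}.
$$

Summing over outcomes and using $2T\le e^W$ yields

$$
\mathbb E_q(q/\hat q)^{1/8}\le6^{1/8}e^{9W/40}\sum_{j\ge0}e^{-Wj}\le e^{2W}.
$$

Apply (2) to the joint law of the observations and the random seed. It gives $\mathbb E_p\log(q/\hat q)\le8D(p\|q)+16W$. Adding $D(p\|q)$ completes the proof. ∎

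## D Regret analysis

Let $\varepsilon=1/\lceil e^{C_1L}\rceil$, with $C_1$ a sufficiently large absolute constant.

### D.1 Proof of Lemma 1

We use the scalar case of Theorem 2 of Rashidinejad et al. (2020). For $n\ge10$, the top $k$ eigenvectors $\phi_j$ of the $n\times n$ matrix with entries $\frac{1+(-1)^{i+j}}{2(i+j-1)}$ span a space within $O(n)e^{-\Omega(k/\log n)}$ of every $(1,\lambda,\dots,\lambda^{n-1})$ with $\lambda\in[-1,1]$.

Choose $k\lesssim L^2$ to make this distance at most $\varepsilon$, using a full basis when $n$ is small. Let the columns of $U$ be an orthonormal basis of the orthogonal complement of $\operatorname{span}(\phi_j)\otimes\mathbb R^m$. If that complement is zero, return $\Sigma'=HI$, for which $2D(\Sigma_*\|\Sigma')\le mk\log H$.

**Step 1: Decoupling the windows.** For a window $I$, obtain $\tilde z_I$ from $z_I$ by deleting the initial-state term and replacing each impulse response $(1,\lambda_i,\dots,\lambda_i^{n-1})$ by its projection onto the filters. The vector $\tilde z_I$ is Gaussian, its law does not depend on $I$, and it is independent of everything before the window. Definition 1 gives

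$$
\mathbb E\|U^\top(z_I-\tilde z_I)\|^2\le2\kappa ST\varepsilon^2\le H\varepsilon^2.\tag{9}
$$

Put $\Gamma=\operatorname{Cov}(U^\top\tilde z_I)$. Then $\Gamma\succeq I$ and $\operatorname{tr}\Gamma\le H$. Let $\Phi_j$ be the strictly lower triangular Toeplitz matrix with entries $\phi_j(t-u)$. The matrix $\Gamma$ lies in the known space $\mathcal V$ of symmetric matrices in the span of

$$
U^\top(\Phi_j\Phi_{j'}^\top\otimes E)U\quad\text{and}\quad U^\top(I\otimes E)U,\qquad E\in\mathbb R^{m\times m}.
$$

Thus $\dim\mathcal V\lesssim m^2L^4$.

The learner observes $z_I+\xi_I$ and forms

$$
Y_I=U^\top\big[(z_I+\xi_I)(z_I+\xi_I)^\top-\operatorname{diag}(\Xi_t)\big]U.
$$

Define $\tilde Y_I$ in the same way, with $\tilde z_I$ in place of $z_I$. By (9), $\mathbb E\|Y_I-\tilde Y_I\|_F\le3HV\varepsilon$. So, except with probability $H^{-4}/2$, all windows satisfy $\|Y_I-\tilde Y_I\|_F\le1/24$.

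Conditionally on the past, $\tilde Y_I$ has mean $\Gamma$. For symmetric $M$, put $M'=UMU^\top$ and $\varrho=\|\Gamma^{1/2}M\Gamma^{1/2}\|_F$, so that $\varrho\ge\|M\Gamma^{1/2}\|_F\ge\|M'\|_F$. Given the Gaussian variables, the $\xi_t$ are independent and centered. Therefore $\tilde z_I^\top M'\tilde z_I$, $2\tilde z_I^\top M'\xi_I$ and $\xi_I^\top M'\xi_I$ have variances at most $2\varrho^2$, $4V\varrho^2$ and $2V^2\varrho^2$, respectively. It follows that

$$
\operatorname{Var}\big(\operatorname{tr}(M\tilde Y_I)\mid\text{past}\big)\le24V^2\varrho^2.\tag{10}
$$

**Step 2: Preconditioning.** We combine recursive preconditioning (Kamath et al., 2019) with the metric median of means (Hsu and Sabato, 2016). Start with $\Gamma_0=HI$, and write $\|X\|_j=\|\Gamma_j^{-1/2}X\Gamma_j^{-1/2}\|_F$. Round $j$ proceeds as follows.

1. Take $O(L)$ groups of $O(V^2m^2L^4)$ fresh windows, in chronological order.
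2. Average $Y_I$ within each group, and project each average orthogonally onto $\mathcal V$ in $\|\cdot\|_j$.
3. Let $\hat\Gamma_j$ be a projection within $1/6$ of more than half of the projections.
4. Set $\Gamma_{j+1}=\hat\Gamma_j+\Gamma_j/4$.

Suppose $\Gamma\preceq\Gamma_j$. By (10), each coordinate of $\tilde Y_I$ in a $\|\cdot\|_j$-orthonormal basis of $\mathcal V$ has conditional variance at most $24V^2$. By Chebyshev's inequality, a projected group average of the $\tilde Y_I$ is within $1/24$ of $\Gamma$ with conditional probability at least $0.9$. By Azuma's inequality this holds for a majority of groups, except with probability $H^{-6}/2$.

Since $\Gamma_j\succeq I$, the corresponding actual projections are within $1/12$ of $\Gamma$. Hence $\hat\Gamma_j$ exists, $\|\hat\Gamma_j-\Gamma\|_j\le1/4$, and

$$
\Gamma\preceq\Gamma_{j+1}\preceq\Gamma+\Gamma_j/2.
$$

At $j=\lceil\log_2H\rceil$ we have $\Gamma_j\preceq3\Gamma$. The estimate $\hat\Gamma=\hat\Gamma_j$ then satisfies $\|\Gamma^{-1/2}(\hat\Gamma-\Gamma)\Gamma^{-1/2}\|_F\le3/4$. This implies $I/4\preceq\hat\Gamma\preceq2HI$. Using $x^{-1}-1+\log x\le(x-1)^2/x$, it also implies $D(\Gamma\|\hat\Gamma)\le2$.

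If a round cannot be completed, or the output violates these spectral bounds, use $\hat\Gamma=HI$. The procedure uses $O(m^2V^2L^6)$ windows and fails with probability at most $H^{-4}$.

**Step 3: Restoring the filters.** Return $\Sigma'=U\hat\Gamma U^\top+H(I-UU^\top)$. Since $I\preceq\Sigma_*\preceq HI$, the Schur complement formula gives

$$
D(\Sigma_*\|\Sigma')\le D(U^\top\Sigma_*U\,\|\,\hat\Gamma)+\tfrac12mk\log H.
$$

By (9), $\|U^\top\Sigma_*U-\Gamma\|\le2H\varepsilon$. By (3), the first term is at most 3 on the success event. ∎

### D.2 Proof of Lemma 2

For each $\lambda\in\varepsilon\mathbb Z\cap[-1,1]$, introduce an $m$-dimensional state block with transition matrix $\lambda I$. Let $C$ sum the blocks. Constrain $Q,P,R$ and auxiliary $m\times m$ matrices $Q_\lambda,P_\lambda\succeq0$ by

$$
\operatorname{diag}(Q_\lambda)\preceq Q\preceq\kappa\operatorname{diag}(Q_\lambda),\qquad0\preceq P\preceq\kappa\operatorname{diag}(P_\lambda),\qquad I\preceq R\preceq SI,
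$$

$$
(1-\lambda^2)P_\lambda\preceq Q_\lambda,\qquad\sum_\lambda\operatorname{tr}(Q_\lambda+P_\lambda)\le TS.
$$

The $n$-step output covariance is linear in these variables, so it ranges over a compact convex set $\mathcal K$. Its elements lie between $I$ and $HI$. Two positive semidefinite matrices can be simultaneously diagonalized by congruence. Doing this for each pair $(Q_\lambda,P_\lambda)$ exhibits every feasible system as a member of $\mathcal S(\kappa,TS)$.

The true system, viewed from the start of the block, also belongs to $\mathcal S(\kappa,TS)$. Round each eigenvalue away from zero to the grid, which preserves $(1-\lambda_i^2)b_i\le a_i$. Merge the coordinates with the same rounded eigenvalue into $\sum_ic_ih(i)$. This gives a feasible point with $Q_\lambda=\sum_ia_ic_ic_i^\top$ and $P_\lambda=\sum_ib_ic_ic_i^\top$. Powers change by at most $T\varepsilon$, so its covariance $\Sigma_\circ\in\mathcal K$ satisfies $\|\Sigma_\circ-\Sigma_*\|\le2TH\varepsilon$.

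Let $\hat\Sigma$ minimize $D(\Sigma\|\Sigma')$ over $\mathcal K$. This is an information projection (Csiszár, 1975). Direct expansion gives

$$
D(\Sigma_\circ\|\Sigma')-D(\Sigma_\circ\|\hat\Sigma)-D(\hat\Sigma\|\Sigma')=\tfrac12\operatorname{tr}\big[(\Sigma'^{-1}-\hat\Sigma^{-1})(\Sigma_\circ-\hat\Sigma)\big].
$$

The right side is nonnegative by first-order optimality. The objective has bounded Hessian on $\mathcal K$, whose diameter is $e^{O(L)}$. Solving the convex program to accuracy $e^{-O(L)}$ therefore keeps the right side above $-1$, and takes time $e^{O(L)}$. Two applications of (3) replace $\Sigma_\circ$ by $\Sigma_*$ at a total cost of at most one. ∎

### D.3 Proof of Theorem 1

Fix a block $I$ starting at time $s$. Let $p_*$ and $\hat p$ be the centered Gaussian densities with covariances $\Sigma_*$ and $\hat\Sigma$, and put $F=\log(p_*(z_I)/\hat p(z_I))$.

Apply part 2 of Theorem 3 conditionally on $y_{<s}$. Replacing $S$ by $TS$ at most doubles $W$. By data processing, the expected regret on the block is at most

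$$
9\,\mathbb E\,D\big(\operatorname{Law}(z_I\mid y_{<s})\,\|\,\hat p\big)+32W=9\big(\operatorname{MI}(z_I;y_{<s})+\mathbb EF\big)+32W,
$$

where $\operatorname{MI}$ denotes mutual information. By the Markov property and (8),

$$
\operatorname{MI}(z_I;y_{<s})\le\operatorname{MI}(z_I;h_s)\le W/2.
$$

By Lemmas 1 and 2, there is $D_*\asymp mL^3$ such that the event $\mathcal G=\{D(\Sigma_*\|\hat\Sigma)\le D_*\}$ has probability at least $1-H^{-4}$. This event depends only on $y_{<s}$. Since $x-1-\log x\ge x/2-1$, on $\mathcal G$ we have $\Sigma_*\preceq c\hat\Sigma$ with $c=4D_*+2$.

Put $\alpha=1/(2c)$. Under the product of the laws of $z_I$ and $y_{<s}$, Lemma A.1 gives $\mathbb E\exp(\alpha F\mathbf 1_{\mathcal G})\le e^{2\alpha D_*}$. By (2), under the true joint law,

$$
\mathbb E[F\mathbf 1_{\mathcal G}]\le2D_*+cW.
$$

We always have $F\le\frac12(mn\log H+\|z_I\|^2)$, and this bound has $L^2$ norm $O(H^2)$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes $O(1)$.

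Each block therefore costs $O(mL^3W)$. After time $2B$, every block except the last multiplies $s-1$ by at least $1+1/(2B)$. There are thus $O(BL)=O(m^2V^2L^7)$ blocks, which proves the regret bound. The fitted systems have dimension $O(m/\varepsilon)$, so the total time is $e^{O(W)}$. ∎

## E Hardness analysis: Proof of Theorem 4

### E.1 The reduction

Let $\mathsf q$ be a prime in $[\ell^2,2\ell^2]$. An LWE sample is $(a,\langle a,s\rangle+e\bmod\mathsf q)$, where $a$ and the common secret $s$ are uniform in $\mathbb Z_{\mathsf q}^\ell$, and $e\sim N(0,\ell)$. These parameters are in the range of Regev (2009).

The *LWE assumption* says that polynomial-size circuits distinguish $2\ell$ samples from uniform ones with only negligible advantage. *Subexponential LWE* says the same for circuits of size $2^{\ell^{c'}}$, for some $c'>0$. In the lower bounds, reals are represented with polynomially many bits and negligible rounding errors are suppressed. The oracles for the sensors below are efficiently computable.

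Write the sample matrix as two square blocks $A_1,A_2$. We condition on $A_1$ being invertible, which has probability $1-O(1/\mathsf q)$. Represent $F=A_2A_1^{-1}\bmod\mathsf q$ with entries in $[0,\mathsf q)$, and put

$$
M=\begin{pmatrix}I&0\\-F/\mathsf q&I/\mathsf q\end{pmatrix},\qquad\Gamma=\ell MM^\top.
$$

The map $b\mapsto Mb\bmod1$ sends the vector of LWE labels to $N(0,\Gamma)\bmod1$, and sends uniform labels to a uniform vector. By a hybrid argument, polynomially many independent draws of $N(0,\Gamma)\bmod1$ are pseudorandom given $M$. Moreover,

$$
|M_{ij}|\le1,\qquad\tfrac1{16}\ell^{-5}I\preceq\Gamma\preceq4\ell^3I,\qquad\det\Gamma\le\ell^{-2\ell}.\tag{11}
$$

**Lemma E.1 (Prediction distinguishes).** *Suppose the observations of a system constructed from $M$ are $(X,Z\bmod1)$, with $(X,Z)$ jointly Gaussian and $Z\in\mathbb R^{2\ell r}$. Suppose $\Sigma_Z=\operatorname{Cov}(Z\mid X)$ satisfies*

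$$
\Sigma_Z\succeq I_r\otimes\Gamma,\qquad\det\Sigma_Z\le\det(35\Gamma)^r.
$$

*For large $\ell$, any predictor with regret at most $20\ell r$ with probability at least $0.9$ distinguishes $r$ draws of $N(0,\Gamma)\bmod1$ from uniform with advantage at least $1/2$. The overhead is polynomial.*

*Proof.* Sample $X$. Add $\mathbb E[Z\mid X]+N(0,\Sigma_Z-I_r\otimes\Gamma)$ to the challenge modulo one, obtaining $u$. Run the predictor and compute $\Lambda=\log\hat q(X,u)-\log q(X)$.

For a uniform challenge, $\mathbb Ee^\Lambda=1$, so $\mathbb P(\Lambda\ge\ell r)\le e^{-\ell r}$. Otherwise $(X,u)$ has the law of the observations, and $\Lambda=\log q(u\mid X)-\operatorname{Regret}(T)$. The wrapped density is at least the conditional Gaussian density at $Z$. By (11),

$$
\log q(u\mid X)\ge\ell r\log\frac{\ell}{70\pi}-\tfrac12\chi^2_{2\ell r}.
$$

By Markov's inequality, $\frac12\chi^2_{2\ell r}\le10\ell r$ with probability at least $0.9$. Thus $\Lambda\ge\ell r$ with probability at least $0.8$ for large $\ell$. ∎

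### E.2 Proof of part 1

**Upper bound.** Here $\operatorname{Cov}h_t\preceq2TI$. In a unitary eigenbasis, $\mathcal O_T$ has columns $c_i\mu(\lambda_i)$. It is therefore within $1/T$, in Frobenius norm, of a matrix of rank at most $k$ and norm at most $\sqrt T$. Hence $\mathcal I_T(2TI)\le k\log(1+4T^2)+4$, and Lemma C.1 applies.

**Large width gives separated eigenvalues.** For each power of two $n\le T$, consider the annulus $1/(2n)<1-|\lambda|\le1/n$, extending the outermost one to the unit circle. In each annulus choose a maximal $1/(8n)$-separated subset of $\Omega$.

On the disk of radius $1/(4n)$ around a chosen point, $\|\mu(\lambda)\|\le e\sqrt T$. By Cauchy's estimates, $O(\log T)$ Taylor coefficients span an approximation with error $1/T$ on the disk of half that radius. Some annulus therefore contains $\gtrsim k/\log^2T$ chosen points. Fix its scale $n$.

An arc of length $1/n$ contains the arguments of $O(1)$ of these points. We can thus greedily select $\ell\asymp(k/\log^2T)^{1/14}$ of them whose arguments, together with those of their conjugates, are pairwise at least $\ell^{13}/n$ apart. In particular, $n\gtrsim\ell^{14}$.

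**Embedding.** Let $A$ be a real normal matrix with these $2\ell$ eigenvalues. Choose real $C$ with entries of modulus $(2\ell)^{-1/2}$ in the unitary eigenbasis. Take $n'=\lceil C_2n/\ell^{12}\rceil\le n/2$, with $C_2$ a large constant.

The vectors $(\lambda^t)_{0\le t<n'}$ have squared norm at least $n'/4$ and pairwise inner products $O(n/\ell^{13})$. By Gershgorin's theorem,

$$
\mathcal O_{n'}^\top\mathcal O_{n'}\succeq\frac{n'}{16\ell}I.
$$

Let $O$ consist of $2\ell$ rows of $\mathcal O_{n'}$ with maximal absolute determinant. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. It follows that $\|O^{-1}\|^2\le32\ell^2$. These choices depend only on $\Omega$ and $T$, and can be built into the distinguishing circuit.

Set $\Delta^2=32\ell^6n'$ and $P=\Delta^2O^{-1}\Gamma O^{-\top}$. Then $\|P\|\lesssim n/\ell$, so $\|P\|\le n/2$ for large $\ell$, and the system belongs to $\mathcal N_T(\Omega)$.

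The sensor reports $z_t/\Delta\bmod1$ at the times of the selected rows, and nothing otherwise. The initial state contributes $\Gamma$ to $\Sigma_Z$. The noises contribute a covariance with trace at most $2\ell n'/\Delta^2=\ell^{-5}/16$. Thus $\Gamma\preceq\Sigma_Z\preceq2\Gamma$.

An expected $L^1$ error of at most $1/20$ implies regret at most $\log2$ with probability at least $0.9$. By Lemma E.1 with $r=1$, a filter with running time $\tau$ gives an LWE distinguisher of size $\operatorname{poly}(\tau,T)$. Hence $\operatorname{poly}(\tau,T)\ge2^{\ell^{c'}}$, which gives the stated bound for sufficiently small $c$. ∎

### E.3 Proof of part 2

Put $n=2\ell$, $d=3\ell^{12}$, $T=(r+1)d$ and $\Delta^2=d/(7\ell)$. Let $A$ be the cyclic shift. Equivalently, $h_t(u)=S_t(t-u)$, where $S_t(a)$, $a\in\mathbb Z_d$, are independent standard Gaussian random walks started at zero. Define $w_{in+1-a}=M_{ia}$ for $1\le i,a\le n$, and take

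$$
z_t(1)=S_t(t)+\zeta_t(1),\qquad z_t(2)=\sum_{u=1}^{n^2}w_uS_t(t-u)+\zeta_t(2).
$$

The sensor makes three kinds of report.

1. It always reports $z_t+N(0,2n^4dI)$, which gives Assumption U.
2. It reports $z_t(1)$ exactly, unless $t\bmod d\in\{1,\dots,n\}$.
3. At $t=pd+in+1$, for $1\le p\le r$ and $1\le i\le n$, it reports $Z_i^{(p)}=z_t(2)/\Delta$ modulo one.

Let $X$ collect the first two kinds. We verify the hypotheses of Lemma E.1.

**Lower bound on $\Sigma_Z$.** Given vectors $v^{(p)}\in\mathbb R^n$, perturb the process noise as follows. Walk $a\le n$ rises linearly by $v_a^{(p)}$ during the $d/3$ steps before time $pd$, stays there for $d/3$ steps, and returns during the next $d/3$ steps. This perturbation has squared norm $6\|v\|^2/d$.

The exact reports are unchanged, and $Z^{(p)}$ moves by $Mv^{(p)}/\Delta$. The sequence $z$ moves by squared norm at most $(1+\|w\|_1^2)\|v\|^2\le2n^4\|v\|^2$. Cancelling this in the first kind of report costs a further $\|v\|^2/d$ in standardized noise.

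We have constructed a linear perturbation of the underlying standard Gaussian vector that fixes $X$ and has squared norm at most $7\|v\|^2/d$. Conditioning on $X$ leaves a standard Gaussian on the kernel of $X$, so

$$
\Sigma_Z\succeq\frac d{7\Delta^2}I_r\otimes MM^\top=I_r\otimes\Gamma.
$$

**Upper bound on the determinant.** Replace $S_t(t-u)$ by $S_{t-u}(t-u)$ in each wrapped report. This gives

$$
\Delta Z^{(p)}=Mx^{(p)}+(\text{a linear function of }X)+e^{(p)},
$$

where $x_a^{(p)}=S_{pd+a}(a)$ and each entry of $e^{(p)}$ has variance at most $3n^4$. Setting $x^{(0)}=0$, each increment $x^{(p)}-x^{(p-1)}$ has covariance at most $2dI$. By (11), for large $\ell$,

$$
\operatorname{Cov}(Z^{(p)}\mid X,Z^{(<p)})\preceq\Delta^{-2}\big(4dMM^\top+24n^5I\big)\preceq35\Gamma.
$$

Multiplying conditional determinants gives $\det\Sigma_Z\le\det(35\Gamma)^r$.

Finally, $\mathbb Ee^{-\operatorname{Regret}(T)}\le1$, so the negative part of the regret has mean at most one. If the expected regret is at most $T/d\le\ell r$, Markov's inequality shows that the regret is at most $20\ell r$ with probability at least $0.9$. Lemma E.1 then contradicts LWE. ∎
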